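# Adversarial Bandits in Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adversarial multi-armed bandit problem with $n$ arms and $T$ rounds when the learner cannot afford to store a number for each arm. We give an algorithm that keeps $O(\log^5(nT))$ bits and has regret $\tilde O(\sqrt{nT})$, with high probability, on every reward sequence fixed in advance. Up to logarithmic factors, this regret is optimal even with unlimited memory. To our knowledge, the best previous bound in polylogarithmic memory grows as $T^{2/3}$, and the rate $\sqrt T$ required either a second observation per round or randomness in the rewards. With one parameter retuned, the same algorithm attains the optimal regret $\tilde O(\sqrt{MnT})$ against sequences of arms with $M$ segments.

## 1 Introduction

The adversarial multi-armed bandit (Auer et al., 2002) is a basic model of learning from partial feedback. In each of $T$ rounds, a learner chooses one of $n$ arms and sees the reward of that arm only. No statistical assumption is placed on the rewards. The optimal regret is $\Theta(\sqrt{nT})$ for $T\ge n$ (Auer et al., 2002; Audibert and Bubeck, 2009).

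The standard algorithms that reach this rate store a weight for every arm. This is costly when the arms form a large catalogue. When the arms discretize a continuous set, as in pricing, the memory also grows polynomially with $T$.

Two neighboring problems do not need such a table. With i.i.d. rewards, a constant number of words suffices (Liau et al., 2018). With adversarial rewards and full information, polylogarithmic memory suffices for regret $\tilde O(\sqrt{nT})$ (Peng and Rubinstein, 2023), and two observations per round are enough (Braverman et al., 2026). For bandit feedback, Braverman et al. obtain regret of order $T^{2/3}$ in polylogarithmic memory. They reach the optimal rate when the losses of the best arm arrive in random order. This leaves the following question.

> **Q1.** *Can a bandit learner with polylogarithmic memory achieve regret $\tilde O(\sqrt{nT})$ on every reward sequence?*

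The difficulty is that a small-memory learner must keep deciding which arms to forget. With full information, it compares the stored arms on many time scales for free. With bandit feedback, it pays for every comparison. Setting aside a fraction $\rho$ of the rounds for comparisons costs $\rho T$ and leaves an estimation error of order $\sqrt{T/\rho}$, which leads to $T^{2/3}$.

A further difficulty appears when the best arm changes. The next best arm is usually one that the learner has forgotten, so we also ask:

> **Q2.** *Can such a learner track a changing best arm at the optimal rate?*

**Contributions.** We resolve both questions with one algorithm, TOWER.

- It has regret $\tilde O(\sqrt{nT})$ with high probability and stores $O(\log^5(nT))$ bits (Theorem 1). Its time per round is also polylogarithmic.
- It has regret $\tilde O(\sqrt{MnT})$ against every sequence of arms with $M$ segments, in the same memory (Corollary 2).
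- It achieves the optimal regret exponents for adversarial Lipschitz bandits and posted pricing, with memory polylogarithmic in $T$ (Corollary 3).

The main component is a subroutine that recovers an inverse polylogarithmic fraction of the regret of any baseline. Its new candidates may evict old ones, but old candidates never affect new ones. This lets us analyze it by revealing its randomness backward in time.

### 1.1 Related work

**Stochastic bandits with small memory.** Liau et al. (2018) and Chaudhuri and Kalyanakrishnan (2020) minimize regret while storing a constant number of arms. Agarwal et al. (2022) study how many passes over the arms are needed. Assadi and Wang (2020) identify the best arm using challenges with an accumulating budget, a device related to our scores. These results rely on each arm having a fixed mean.

**Experts with small memory.** Srinivas et al. (2022) prove memory lower bounds and give algorithms for random-order streams. Peng and Zhang (2023) obtain sublinear regret in sublinear memory on arbitrary fixed sequences. Peng and Rubinstein (2023) obtain the near-optimal regret $\tilde O(\sqrt{nT/S})$ with $S$ bits. We use two ideas from the latter two papers. One is to improve a baseline repeatedly. The other is to ask what would have happened had the best arm been sampled at a given time.

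**Adversarial bandits with small memory.** Xu and Zhao (2021) arrange the arms in a hierarchy and obtain, for example, regret of order $T^{3/4}$ with $O(\sqrt n)$ words. The closest work is that of Braverman et al. (2026), described above. Theorem 1 removes the need for their second observation or their random-order assumption in obtaining regret $\tilde O(\sqrt{nT})$.

**Boosting and changing environments.** Chaining weak online learners is the principle of online boosting (Beygelzimer et al., 2015; Hazan and Singh, 2021). Hazan and Seshadhri (2009) keep logarithmically many candidates on geometric scales. With a weight for every arm, Exp3.S achieves the optimal switching regret up to logarithms (Auer et al., 2002).

## 2 Background and problem setup

### 2.1 Adversarial bandits: setup and notation

**Model.** Let $n,T\ge2$ and $[n]=\{1,\dots,n\}$. Before play begins, an adversary who knows the algorithm fixes reward vectors $r_1,\dots,r_T\in[0,1]^n$. Such an adversary is called *oblivious*.

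**Interaction protocol.** In round $t$, the learner plays an arm $a_t\in[n]$ and observes only $r_t(a_t)$. It may play any arm, whether or not it stores information about that arm.

**Memory.** We count all bits carried from one round to the next. Fresh randomness is available, but past random bits are lost unless stored.

We write $e_a$ for the point mass on arm $a$. Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $O$ hide absolute constants, and $\tilde O$ also hides logarithmic factors.

### 2.2 Problem setup

For an interval $I\subseteq[T]$, define
$$\mathrm{Regret}(I)=\max_{a\in[n]}\sum_{t\in I}\big(r_t(a)-r_t(a_t)\big).$$
The usual regret is $\mathrm{Regret}([T])$.

Two known limits shape our goal. First, obliviousness is necessary. If rewards may depend on past actions, sublinear regret requires roughly $\sqrt n$ bits even with full information (Peng and Rubinstein, 2023). Second, no bandit algorithm has regret $\tilde O(\sqrt{n|I|})$ on intervals of all lengths at once (Daniely et al., 2015). We therefore aim for
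$$\mathrm{Regret}(I)=\tilde O(\varepsilon|I|+n/\varepsilon)\quad\text{for all intervals }I,$$
where the learner chooses $\varepsilon$.

## 3 The TOWER algorithm

Fix a failure probability $\delta\in(0,1)$ and a rate $\varepsilon\in[1/T,1/2]$. Set
$$\iota=30\log\frac{nT}{\delta},\quad J=\Big\lceil\log_2\frac{n\iota}{\varepsilon}\Big\rceil,\quad\beta=16J,\quad\gamma=\frac1{352J^2},\quad\theta=\frac\gamma2,\quad L=\Big\lceil\frac{\log T}{\theta}\Big\rceil.\tag{1}$$

**The CHALLENGE subroutine.** In each round $t$, the subroutine can sample from a *baseline* distribution $\nu_t$ over arms. It maintains at most one *trial* of each *rank* $0,\dots,J-1$. A trial consists of an arm, an integer *score*, and an *exit rank*. The score records how the arm has performed against the baseline.

---

**Algorithm 1: CHALLENGE**

Start with no trials and call SPAWN. Then, in each round $t$:

1. Independently draw a uniform rank $j\in\{0,\dots,J-1\}$, a fair coin, an arm $a'\sim\nu_t$, and a uniform $\zeta\in[0,1]$.
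2. If no trial has rank $j$, play $a'$ and go to step 6. Otherwise, let $a$, $W$ and $\kappa$ be that trial's arm, score and exit rank.
3. On heads, play $a$ and set $W\leftarrow W+\mathbf 1\{\zeta\le r_t(a)\}$. On tails, play $a'$ and set $W\leftarrow W-\mathbf 1\{\zeta\le r_t(a')\}$.
4. If $W=-2^j$, remove the trial. We say it is *ruined*.
5. If $W=\beta2^{j+1}$, *evict* the trial of rank $j+1$, if any, and *promote* the current trial to rank $j+1$. If its new rank is $\kappa$ or $J$, remove it. We say it *retires*.
6. Call SPAWN.

**SPAWN.** Select rank $j\in\{0,\dots,J-1\}$ with probability $\varepsilon2^{-j}$, and do nothing with the remaining probability. If $j$ is selected, evict all trials of rank at most $j$. Create a trial of rank $j$ with score $0$, a uniformly random arm, and an independent exit rank $\kappa$. Here $\kappa$ equals each of $1,\dots,J-1$ with probability $1/(2J)$, and equals $J$ otherwise.

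---

Given the past, the arm played in round $t$ has distribution
$$\mu_t=\nu_t+\frac1{2J}\sum_{\text{trials}}(e_a-\nu_t),\tag{2}$$
where the sum is over the trials present at the start of the round and $a$ is the trial's arm.

**Intuition behind CHALLENGE.** An arm that is good overall may do badly for a long stretch, so a promising trial needs room to lose. A trial of rank $j$ may fall to score $-2^j$. Trials are born at that rank at rate $\varepsilon2^{-j}$, so these allowances cost $\varepsilon J$ per round.

A promoted trial receives a larger allowance, and random retirement pays for it. On promotion to rank $j$, the score is $\beta2^j$. Retirement locks in this gain with probability at least $1/(2J)$, which is worth at least $8\cdot2^j$ in expectation. Hence, if good trials are often evicted by promotions, the subroutine is already earning from the trials that evict them.

The next lemma shows that CHALLENGE removes a $\gamma$ fraction of the baseline's regret.

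**Lemma 1 (Weak improvement).** *Run CHALLENGE on fixed sequences $(r_t)$ and $(\nu_t)$. Fix an arm $a^*$ and an interval $I$ of at most $T$ rounds. With probability at least $1-4JT^2e^{-\iota}$,*
$$\sum_{t\in I}\langle e_{a^*}-\mu_t,r_t\rangle\le(1-\gamma)\sum_{t\in I}\langle e_{a^*}-\nu_t,r_t\rangle+O\Big(\varepsilon J|I|+\frac{nJ\iota^2}{\varepsilon}\Big).$$

**Sharing rounds between layers.** TOWER stacks $L$ copies of CHALLENGE, each using the copy below as its baseline. Only one copy learns in a given round. Lower layers have weaker guarantees, so they receive geometrically fewer rounds.

---

**Algorithm 2: TOWER**

Initialize copies $1,\dots,L$ of CHALLENGE with independent randomness. Let $\mu_t^0$ be uniform on $[n]$. Let $\mu_t^k$ be the distribution (2) given by the trials of copy $k$ and the baseline $\mu_t^{k-1}$. In each round $t$:

1. Independently draw $k_t\in\{0,\dots,L\}$ with probabilities $p_0=(1-\theta)^L$ and $p_k=\theta(1-\theta)^{L-k}$ for $k\ge1$.
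2. If $k_t=0$, play a uniform arm. Otherwise, run one round of copy $k_t$ with baseline $\mu_t^{k_t-1}$. Leave all other copies unchanged.

---

The distributions $\mu_t^k$ are never written out. To sample from $\mu_t^k$, visit copies $k,k-1,\dots,1$ and draw a fresh rank and coin for each. Return the arm of the first trial whose rank is drawn together with heads. If there is none, return a uniform arm.

**Theorem 1 (Regret and memory).** *With the parameters (1), TOWER stores $O(\iota^5)$ bits and uses $O(\iota^3)$ arithmetic operations and random draws per round. For every fixed reward sequence, with probability at least $1-\delta$, all intervals $I\subseteq[T]$ satisfy*
$$\mathrm{Regret}(I)\lesssim\iota^3\varepsilon|I|+\frac{\iota^8n}{\varepsilon}.\tag{3}$$
*In particular, the choice $\varepsilon=\min\{1/2,\ \iota^{5/2}\sqrt{n/T}\}$ gives*
$$\mathrm{Regret}([T])\lesssim\iota^{11/2}\sqrt{nT}.$$

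This matches the $\Omega(\sqrt{nT})$ lower bound of Auer et al. (2002) up to logarithmic factors. We have not optimized the constants or the powers of $\iota$.

**Comparison with pool-based algorithms.**

1. The algorithms of Peng and Zhang (2023) and Peng and Rubinstein (2023) evict an expert after comparing its losses with those of other stored experts. CHALLENGE compares an arm only with the baseline.
2. Those algorithms observe every stored expert in every round. In CHALLENGE, the expected change of the scores equals the expected reward gained over the baseline. The cost of observing an arm is therefore already counted in its score.

## 4 Switching comparators and continuous action sets

For $M\in[T]$, let $\mathrm{Regret}_M$ be the regret against the best sequence of arms that changes at most $M-1$ times.

**Corollary 2 (Switching regret).** *Run TOWER with $\varepsilon=\min\{1/2,\ \iota^{5/2}\sqrt{Mn/T}\}$. It stores $O(\iota^5)$ bits, and with probability at least $1-\delta$,*
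$$\mathrm{Regret}_M\lesssim\iota^{11/2}\sqrt{MnT}.$$

*Proof.* If $\varepsilon=1/2$, the right side exceeds $T$. Otherwise, sum (3) over the at most $M$ segments of the comparator. This gives $\mathrm{Regret}_M\lesssim\iota^3\varepsilon T+M\iota^8n/\varepsilon$, and substituting $\varepsilon$ gives the claim. ∎

For $T\ge Mn$, this is optimal up to logarithms, as one sees by concatenating $M$ independent hard instances.

**Corollary 3 (Continuous action sets).** *In each setting below, against an oblivious adversary, $O(\log^5(T/\delta))$ bits suffice for the stated regret with probability at least $1-\delta$.*

1. *For reward functions $[0,1]^d\to[0,1]$ that are $1$-Lipschitz in the sup norm, with $d$ fixed, the regret is $\tilde O(T^{(d+1)/(d+2)})$.*
2. *For posted pricing, where $r_t(x)=x\mathbf 1\{x\le v_t\}$ and $x,v_t\in[0,1]$, the regret is $\tilde O(T^{2/3})$.*

*Proof.* In the first case, use a grid of $k^d$ points with $k=\lceil T^{1/(d+2)}\rceil$. In the second, use the prices $0,1/k,\dots,1$ with $k=\lceil T^{1/3}\rceil$, and round the best price down. Discretization costs at most $T/k$ in each case. Apply Theorem 1 to the grid, whose points are computed from their indices. ∎

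Both exponents are optimal even with unlimited memory (Kleinberg et al., 2008; Kleinberg and Leighton, 2003).

## 5 Proof sketch of Theorem 1

Complete proofs are in Appendices A and B. Here we outline the three steps.

**Hypothetical trials.** Fix a comparator $a^*$. For each time and rank, imagine that a trial of $a^*$ had been born there, and call it a *ghost*. Old trials do not affect new ones, so a ghost meets exactly the younger trials of the real run.

If the ghost is ruined, then $a^*$ had no advantage over the baseline during its life, up to noise. If it is evicted, then a real trial reached a rank at least as high. A deterministic covering argument joins these lifetimes and absorbs the noise. It bounds the total advantage of $a^*$ in terms of the ranks reached by real trials and a weighted count of ghosts that reach rank $J$.

**Revealing births backward.** The fate of a ghost born at time $t$ does not depend on the real birth at time $t$. We therefore reveal the births from last to first. A successful ghost of initial rank $j$ becomes a real trial with probability at least $\varepsilon2^{-j}/(2n)$, and then earns $\beta2^J$. Since $2^J\ge n\iota/\varepsilon$, this pays for the weighted count of successful ghosts. Random retirement pays for the ranks reached by real trials. Together these give Lemma 1.

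**Summing over layers.** Let $R^k$ be the regret that $\mu_t^k$ would have if it were used in every round of $I$. Lower layers do not depend on higher ones, so Lemma 1 applies to each layer. Layer $k$ sees a random $p_k$ fraction of the rounds, which gives
$$p_kR^k\le(1-\gamma)p_kR^{k-1}+\tilde O(\varepsilon p_k|I|+n/\varepsilon).$$
The probabilities grow slowly enough that $(1-\gamma)p_k\le(1-\theta)p_{k-1}$. The recursion for $p_kR^k$ therefore contracts. The regret of TOWER is $\sum_kp_kR^k$ up to noise, and summing the recursion gives (3).

## 6 Conclusion and future work

Against an oblivious adversary, polylogarithmic memory suffices for the optimal bandit regret and the optimal switching regret, up to logarithmic factors. Two directions remain open.

**Logarithmic factors.** We do not know whether regret $O(\sqrt{nT})$ is possible in polylogarithmic memory. We also do not know whether regret $\tilde O(\sqrt{nT})$ is possible with a constant number of words.

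**Structured action sets.** In linear and combinatorial bandits, the optimal regret is much smaller than the square root of the number of actions. Our layering argument needs only a guarantee like Lemma 1. The missing ingredient is a small-memory weak learner that exploits the structure.

## References

- A. Agarwal, S. Khanna, and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*, 2022.
- S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. *NeurIPS*, 2015.
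- V. Braverman, S. Garg, C. Wang, D. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. *SODA*, 2026.
- A. R. Chaudhuri and S. Kalyanakrishnan. Regret minimisation in multi-armed bandits using bounded arm memory. *AAAI*, 2020.
- A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
- E. Hazan and K. Singh. Boosting for online convex optimization. *ICML*, 2021.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*, 2003.
- R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- D. Liau, E. Price, Z. Song, and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
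- B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
- V. Srinivas, D. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.
- X. Xu and Q. Zhao. Memory-constrained no-regret learning in adversarial multi-armed bandits. *IEEE Transactions on Signal Processing*, 2021.

## Appendix A. Proof for the CHALLENGE subroutine

We use the following standard inequalities.

**Lemma 2 (Concentration).** *Let $Y_1,\dots,Y_m$ be adapted to a filtration, and let $\bar Y_i$ be the conditional mean of $Y_i$ given the past. Each one-sided inequality below fails with probability at most $e^{-\iota}$.*

1. *If $Y_i\in[-1,1]$, then $\pm\sum_i(Y_i-\bar Y_i)\le\sqrt{2\iota m}$.*
2. *If $Y_i\in[0,B]$, then $\sum_iY_i\le2\sum_i\bar Y_i+B\iota$ and $\sum_iY_i\ge\frac12\sum_i\bar Y_i-B\iota$.*
3. *If $|Y_i|\le1$, $\bar Y_i=0$, and the conditional second moments are at most $v$, then $\sum_iY_i\le\varepsilon vm+\iota/\varepsilon$.*

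*Proof.* Part 1 is the Azuma–Hoeffding inequality. The other parts follow from Markov's inequality for an exponential supermartingale. For part 2, use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, with $x=Y_i/B$. For part 3, use $e^x\le1+x+x^2$ on $[-1,1]$, with $x=\varepsilon Y_i$. ∎

Fix the arm $a^*$ and the interval in Lemma 1, and renumber the rounds of the interval as $1,\dots,m$. We follow the run until just before the call to SPAWN that ends round $m$.

Let $\xi_t$ collect the draws in step 1 of round $t$. Let $\omega_t$ collect the draws of the call to SPAWN immediately before round $t$. Since the baselines are fixed, all these variables are independent. The trial created by $\omega_t$, if any, is called *trial $t$*. Trials created before $\omega_1$ are called *old*.

Scores change by at most one per round. Thus a trial of rank $j$ that is present at the start of a round satisfies
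$$-2^j<W<\beta2^{j+1}.\tag{4}$$
If its arm is $a$, its score change in round $t$ has conditional mean
$$\frac1{2J}\langle e_a-\nu_t,r_t\rangle.\tag{5}$$

### A.1 One-way dependence

**Lemma 3.** *The entire history of trial $t$ is determined by $\omega_t,\dots,\omega_m$ and $\xi_t,\dots,\xi_m$. While present, it is evicted exactly when a younger trial is born at, or promoted to, a rank at least its own.*

*Proof.* Among the trials present, older trials have strictly higher ranks. A birth at rank $j$ preserves this order because it evicts all trials of rank at most $j$. A promotion from rank $j$ preserves it because it evicts the trial of rank $j+1$, which is older. This also proves the second assertion.

Apart from eviction, a trial evolves according to its own data and the variables $\xi$. The first assertion follows by induction on $t=m,m-1,\dots,1$. ∎

Let $\ell_t$ be the highest rank reached by trial $t$. Define
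$$V_t=2^{\ell_t},\qquad U_t=2^{\ell_t}\,\mathbf 1\{\text{trial }t\text{ retires}\},$$
with $V_t=U_t=0$ if no trial is created. Write $V=\sum_tV_t$ and $U=\sum_tU_t$.

For $t\in[m]$ and $0\le j<J$, replace $\omega_t$ by the outcome with rank $j$, arm $a^*$ and exit rank $J$, leaving all other draws unchanged. Trial $t$ of this modified run is *ghost $(t,j)$*. It *succeeds* if it reaches rank $J$, and *fails* otherwise.

By Lemma 3, trials $t+1,\dots,m$ are identical in the modified run and the real run. Define
$$G=\sum_{t=1}^m\sum_{j=0}^{J-1}2^{-j}\,\mathbf 1\{\text{ghost }(t,j)\text{ succeeds}\}.$$

### A.2 Bounding the advantage of the comparator

**Lemma 4 (Covering).** *Let $N_1,\dots,N_{m+1}$ be real numbers. Suppose that every $t\in[m]$ has a scale $b_t>0$ and an endpoint $\tau_t\in\{t+1,\dots,m+1\}$ such that*
$$N_u-N_t\le\Big(2\beta+\frac12\Big)b_t+\frac{\iota(u-t)}{b_t}\quad\text{for }t<u<\tau_t,\tag{6}$$
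$$N_{\tau_t}-N_t\le-\frac{b_t}2+\frac{\iota(\tau_t-t)}{b_t}.\tag{7}$$
*Then $N_{m+1}-N_1\le5\beta\iota\sum_{t=1}^m1/b_t$.*

*Proof.* Let $\Phi_u=N_u-N_1-5\beta\iota\sum_{s<u}1/b_s$. If $b_s\le5\beta b_t$ for all $t\le s<u$, then
$$\Phi_u-\Phi_t\le N_u-N_t-\frac{\iota(u-t)}{b_t}.\tag{8}$$
We walk from $1$ to $m+1$, maintaining $\Phi_t\le b_t/2$ at every visited $t\le m$. This holds initially because $\Phi_1=0$. From $t$, we move as follows.

- Suppose some $u$ with $t<u<\tau_t$ has $b_u>5\beta b_t$. Move to the first such $u$. By (6), (8) and $\beta\ge2$,
$$\Phi_u\le(2\beta+1)b_t\le\tfrac52\beta b_t<b_u/2.$$
- Otherwise, move to $\tau_t$. By (7) and (8), $\Phi_{\tau_t}\le0$.

Each move advances the walk and preserves the invariant. Only the second kind of move can reach $m+1$. Hence $\Phi_{m+1}\le0$. ∎

Let $R=\sum_{t=1}^m\langle e_{a^*}-\nu_t,r_t\rangle$ be the regret of the baseline to $a^*$.

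**Lemma 5.** *With probability at least $1-Jm^2e^{-\iota}$,*
$$\frac R{2J}\le6\beta V+3\beta2^J+10\beta\iota\big(G+m2^{-J}\big).$$

*Proof.* For $1\le u\le m+1$, put
$$X_u=\frac1{2J}\sum_{s<u}\langle e_{a^*}-\nu_s,r_s\rangle.$$

*Step 1: scores track the advantage.* Consider ghost $(t,j)$. Let $t,\dots,\tau-1$ be the rounds at whose start it is present, so that $t<\tau\le m+1$. For $t\le u\le\tau$, let $W_u$ be the sum of its score changes in rounds $t,\dots,u-1$.

Apply Lemma 2(1) in the modified run, using (5) and taking the changes to be zero after removal. A union bound over $(t,j,u)$ shows that, with the stated probability, every ghost satisfies
$$X_u-X_t\le W_u+\sqrt{2\iota(u-t)}\le W_u+\frac b2+\frac{\iota(u-t)}b\tag{9}$$
for all $t<u\le\tau$ and all $b>0$. The rest of the proof is deterministic on this event.

*Step 2: charging evictions.* In the real run, record a charge of $2^i$ whenever one of trials $1,\dots,m$ is born at, or promoted to, rank $i$. For $u\le m$, let $A_u$ be the total charge recorded before round $u$. Let $A_{m+1}$ be the total of all charges plus $2^J$.

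The charges of trial $t$ sum to at most $2V_t$, so
$$A_{m+1}\le2V+2^J.$$
Define $N_u=X_u-3\beta A_u$.

Suppose a ghost born at $t$ fails with highest rank $\ell$, and put $b=2^\ell$. We check that $b$ and the ghost's endpoint $\tau$ satisfy (6) and (7).

Its score never exceeds $2\beta b$, and $A_u$ is nondecreasing. Hence (9) gives (6). For (7), it suffices by (9) to show that
$$W_\tau-3\beta(A_\tau-A_t)\le-b.\tag{10}$$
There are three cases.

- If the ghost is ruined, then $W_\tau=-b$.
- If it is evicted, a younger trial enters a rank at least $\ell$. The same entry occurs in the real run, during round $\tau-1\ge t$. Thus $A_\tau-A_t\ge b$.
- If it is still present at the end, then $\tau=m+1$ and $A_\tau-A_t\ge2^J\ge b$.

The first case gives (10) directly. In the other two, the left side of (10) is at most $2\beta b-3\beta b\le-b$.

*Step 3: choosing a scale at each time.* Let $g(t)$ be the least $j$ such that ghost $(t,j)$ succeeds, with $g(t)=J$ if there is none.

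If $g(t)\ge1$, take $b_t$ and $\tau_t$ from the failed ghost $(t,g(t)-1)$. Then $b_t\ge2^{g(t)-1}$.

If $g(t)=0$, take $b_t=1$ and $\tau_t=t+1$. Condition (6) is then vacuous, and (7) holds because $N_{t+1}-N_t\le1/2\le\iota-1/2$.

In both cases $1/b_t\le2\cdot2^{-g(t)}$. Also, $\sum_t2^{-g(t)}\le G+m2^{-J}$. Lemma 4 therefore gives
$$\frac R{2J}-3\beta A_{m+1}\le N_{m+1}-N_1\le10\beta\iota\big(G+m2^{-J}\big).$$
Substituting the bound on $A_{m+1}$ completes the proof. ∎

### A.3 Revealing births backward

For $0\le t\le m$, let $\mathcal G_t$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_m$ and $\omega_{t+1},\dots,\omega_m$. Then $\mathcal G_m\subseteq\dots\subseteq\mathcal G_0$ is a filtration, and $\omega_t$ is independent of $\mathcal G_t$. By Lemma 3, $U_t$ and $V_t$ are $\mathcal G_{t-1}$-measurable. Define
$$\bar U=\sum_{t=1}^m\mathbb E[U_t\mid\mathcal G_t],\qquad\bar V=\sum_{t=1}^m\mathbb E[V_t\mid\mathcal G_t].$$

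**Lemma 6.** *Almost surely, $\iota G\le2\bar U$ and $\bar V\le2J\bar U+\varepsilon Jm$.*

*Proof.* By Lemma 3, the success of ghost $(t,j)$ is $\mathcal G_t$-measurable. With conditional probability at least $\varepsilon2^{-j}/(2n)$, the draw $\omega_t$ has rank $j$, arm $a^*$ and exit rank $J$. In that case trial $t$ is this ghost, and its success gives $U_t=2^J$. These outcomes are disjoint for different $j$, so
$$\bar U\ge\frac{\varepsilon2^J}{2n}G\ge\frac\iota2G.$$

For the second inequality, condition on $\mathcal G_t$ and on the birth rank $j$ and arm of trial $t$. Only its exit rank $\kappa$ remains random. Let $\ell$ be the highest rank it reaches when $\kappa=J$. For any other $\kappa$, it follows the same path unless it retires earlier. Hence $V_t\le2^\ell$.

If $\ell=j$, then $V_t=2^j$. If $\ell>j$, then $\kappa=\ell$ with probability at least $1/(2J)$, and on that event the trial retires with $U_t=2^\ell$. In either case, under this conditioning,
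$$\mathbb E V_t\le2^j+2J\,\mathbb E U_t.$$
Averaging over the birth gives
$$\mathbb E[V_t\mid\mathcal G_t]\le\sum_{j=0}^{J-1}\varepsilon2^{-j}2^j+2J\,\mathbb E[U_t\mid\mathcal G_t].$$
Summing over $t$ proves the claim. ∎

### A.4 Proof of Lemma 1

Put $D=\varepsilon Jm+\iota2^J$. Apply Lemma 2(2) along the filtration $\mathcal G_m\subseteq\dots\subseteq\mathcal G_0$, with $B=2^J$. Together with Lemma 6, this gives
$$V\le4J\bar U+2D,\qquad U\ge\tfrac12\bar U-\iota2^J,\tag{11}$$
except with probability $2e^{-\iota}$.

We first bound $\bar U$ from below. Substitute (11), $\iota G\le2\bar U$ and $\iota2^{-J}\le\varepsilon$ into Lemma 5:
$$\frac R{2J}\le24\beta J\bar U+12\beta D+3\beta2^J+20\beta\bar U+10\beta\varepsilon m\le44\beta J\bar U+22\beta D.$$
Since $\gamma=1/(22\beta J)$, it follows that
$$4J\bar U\ge\gamma R-2D.\tag{12}$$

Next we add up the scores. A trial that retires at rank $\ell$ has final score $\beta2^\ell$. Any other trial with highest rank $\ell$ has final score at least $-2^\ell$. Thus the final scores of trials $1,\dots,m$ sum to at least $\beta U-V$.

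By (4), the total score of the old trials can fall during the interval by at most
$$\sum_{j=0}^{J-1}\big(\beta2^{j+1}+2^J\big)\le3\beta2^J.$$

Let $y_t\in\{-1,0,1\}$ be the score change made in round $t$, with $y_t=0$ if step 3 is skipped. Using (11), $\beta=16J$ and (12),
$$\sum_{t=1}^my_t\ge\beta U-V-3\beta2^J\ge4J\bar U-2D-\beta(\iota+3)2^J\ge\gamma R-4D-\beta(\iota+3)2^J.$$

Finally, (2) and (5) show that $y_t$ has conditional mean $\langle\mu_t-\nu_t,r_t\rangle$ in the ordinary forward filtration. By Lemma 2(1), except with probability $e^{-\iota}$,
$$\sum_{t=1}^m\langle\mu_t-\nu_t,r_t\rangle\ge\gamma R-4D-\beta(\iota+3)2^J-\sqrt{2\iota m}.$$
We have $2^J\le2n\iota/\varepsilon$ and $\sqrt{2\iota m}\le\varepsilon m+\iota/\varepsilon$. The error terms are therefore $O(\varepsilon Jm+nJ\iota^2/\varepsilon)$. Subtracting both sides from $R$ gives the lemma. The total failure probability is at most $(Jm^2+3)e^{-\iota}\le4JT^2e^{-\iota}$. ∎

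## Appendix B. Proof of Theorem 1

**Memory and time.** Since $\varepsilon\ge1/T$ and $\iota\ge30\log4$, the parameters (1) satisfy $J\le\iota$ and $L\le25\iota^3$. By (4) and $2^J\ge n$, a trial takes $O(J)$ bits. There are at most $LJ$ trials, so the memory is $O(LJ^2)=O(\iota^5)$.

To draw $k_t$, descend from $L$, stopping at each positive index with probability $\theta$. This takes $O(L)$ operations, as does sampling the baseline. Updating one copy takes $O(J)$ operations.

**One layer.** Fix an interval $I$ and an arm $a^*$. Define
$$\rho_t^k=\langle e_{a^*}-\mu_t^k,r_t\rangle,\qquad R^k=\sum_{t\in I}\rho_t^k,\qquad I_k=\{t\in I:k_t=k\}.$$

Fix $k\ge1$. Condition on $k_1,\dots,k_T$ and on the randomness of copies $1,\dots,k-1$. The draws that a copy uses to sample its baseline count as its own randomness, and they do not change any lower copy.

Under this conditioning, the baselines $\mu_t^{k-1}$ are fixed, and $I_k$ is a fixed set of consecutive rounds of copy $k$. Lemma 1 gives
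$$\sum_{t\in I_k}\rho_t^k\le(1-\gamma)\sum_{t\in I_k}\rho_t^{k-1}+O\Big(\varepsilon J|I_k|+\frac{nJ\iota^2}\varepsilon\Big),\tag{13}$$
except with probability $4JT^2e^{-\iota}$. The same probability bound then holds without the conditioning.

In the forward filtration, $\rho_t^k$ and $\rho_t^{k-1}$ lie in $[-1,1]$ and are determined before $k_t$ is drawn. Apply Lemma 2(3), with $v=p_k$, to $\mathbf 1\{k_t=k\}-p_k$ multiplied in turn by $-\rho_t^k$, $\rho_t^{k-1}$ and $1$. Writing $\eta_k=\varepsilon p_k|I|+\iota/\varepsilon$, we obtain
$$p_kR^k\le\sum_{t\in I_k}\rho_t^k+\eta_k,\qquad\sum_{t\in I_k}\rho_t^{k-1}\le p_kR^{k-1}+\eta_k,\qquad|I_k|\le p_k|I|+\eta_k,$$
except with probability $3e^{-\iota}$. Combining these with (13) gives, for an absolute constant $c$,
$$p_kR^k\le(1-\gamma)p_kR^{k-1}+cJ\Big(\varepsilon p_k|I|+\frac{n\iota^2}\varepsilon\Big).\tag{14}$$

**All layers.** For $k\ge2$, we have $p_k=p_{k-1}/(1-\theta)$ and $1-\gamma\le(1-\theta)^2$. Also $p_1\le p_0$. Hence, for every $k\ge1$,
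$$(1-\gamma)p_k\le(1-\theta)p_{k-1}.$$
Let $z_k=\max\{0,p_kR^k\}$. Then $z_0\le e^{-\theta L}T\le1$, and (14) implies
$$z_k\le(1-\theta)z_{k-1}+cJ\Big(\varepsilon p_k|I|+\frac{n\iota^2}\varepsilon\Big).$$
Unrolling this recursion and summing over $k$ yields
$$\sum_{k=0}^Lp_kR^k\le\frac1\theta\Big(1+cJ\varepsilon|I|+\frac{cJLn\iota^2}\varepsilon\Big)\lesssim\iota^3\varepsilon|I|+\frac{\iota^8n}\varepsilon.$$

Given the past, $a_t$ has distribution $\sum_kp_k\mu_t^k$. By Lemma 2(1), except with probability $e^{-\iota}$,
$$\sum_{t\in I}\big(r_t(a^*)-r_t(a_t)\big)\le\sum_{k=0}^Lp_kR^k+\sqrt{2\iota|I|}\lesssim\iota^3\varepsilon|I|+\frac{\iota^8n}\varepsilon.$$

**Union bound.** Put $x=nT/\delta\ge4$, so that $e^{-\iota}=x^{-30}$ and $\iota\le30x$. Over all arms, intervals and layers, the failure probability is at most
$$nT^2\big(L(4JT^2+3)+1\big)e^{-\iota}\le8nT^4JL\,x^{-30}\le200\cdot30^4\,x^{-22}\le x^{-8}\le\delta.$$
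This proves (3).

If $\iota^{5/2}\sqrt{n/T}\le1/2$, substituting this value of $\varepsilon$ into (3) gives $\mathrm{Regret}([T])\lesssim\iota^{11/2}\sqrt{nT}$. Otherwise $\iota^{11/2}\sqrt{nT}\ge T$, and the bound is immediate. ∎
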